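# From Points to Clouds: Variance Reduction for Weakly Convex Losses and Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the cost of finding an $\varepsilon$-stationary point from $\varepsilon^{-4}$ to $\varepsilon^{-3}$ stochastic gradients when the sample losses are smooth. Adversarial training destroys this smoothness. Its sample losses are only weakly convex, and the standard guarantee for them is $\varepsilon^{-4}$. We show that variance reduction still works. For $L$-weakly convex, $\sigma$-Lipschitz sample losses with $d\le\sigma^2/\varepsilon^2$ parameters and initial gap $\Delta$, we find an $\varepsilon$-stationary point of the Moreau envelope with
$$\widetilde O\big(\sigma^2\varepsilon^{-2}+L\Delta\,\sigma^{3/2}\,d^{1/4}\,\varepsilon^{-7/2}\big)$$
subgradient evaluations, at most two per sample. The method replaces the snapshot point of SVRG by a distribution over points. It covers adversarial training with nearly exact attacks and an arbitrary inner problem. We also prove that the better of this method and SGD is optimal among randomized algorithms up to logarithmic factors, provided $d\gtrsim\log^2(\sigma/\varepsilon)$ and $\varepsilon^{3/2}\sigma^{1/2}\lesssim L\Delta\le\sigma^2$. Both exponents, $7/2$ and $1/4$, are therefore sharp. All bounds count oracle calls only.

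## 1 Introduction

Gradient correction methods subtract an old stochastic gradient from a new one in order to cancel their common noise. Lei et al. [1] observed that this can fail in sparse and adversarial training, where the two gradients may be poorly correlated. Their method, AGENT, gives the old gradient an adaptive weight. Their convergence theorem assumes smooth sample losses and an unbiased estimator, so it leaves the adversarial case open.

The obstacle is structural. The adversarial loss of an example is a maximum over perturbations. When the maximizer switches, the gradient jumps, however small the change in the parameters. Gradients at nearby points may then have no noise in common.

***Question 1.*** *Can gradient correction provably accelerate adversarial training when nothing is assumed about the continuity of the adversarial gradients?*

We show that it can, if the attacks are nearly exact. A maximum of smooth functions is weakly convex, so each gradient gives a global lower bound on the sample loss. We draw the snapshot at random from a distribution, called a *cloud*, whose averaged lower bound is nearly tight. The corrected gradient may remain very noisy, but mainly in directions where the objective rises steeply. This gives the rate $d^{1/4}\varepsilon^{-7/2}$ up to logarithms, which improves on $\varepsilon^{-4}$ when $d\ll\varepsilon^{-2}$.

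***Question 2.*** *How much acceleration is possible, and how does it depend on the number of trainable weights?*

For Lipschitz, weakly convex sample losses, we prove that the optimal number of subgradient calls is
$$\widetilde\Theta\left(\frac{L\Delta}{\varepsilon^2}\,\min\left\{\frac{\sigma^2}{\varepsilon^2},\ d^{1/4}\Big(\frac{\sigma}{\varepsilon}\Big)^{3/2}\right\}\right)\tag{1}$$
whenever $d\gtrsim\log^2(\sigma/\varepsilon)$ and $\varepsilon^{3/2}\sigma^{1/2}\lesssim L\Delta\le\sigma^2$. In particular, the smooth rate $\varepsilon^{-3}$ cannot be recovered by paying a polynomial in $d$.

## 2 Related Work

**Accelerating Training:** SVRG [2] introduced the snapshot correction. SPIDER [3] and nested variance reduction [4] reach $\varepsilon^{-3}$ under mean-squared smoothness, which is optimal in high dimension [5]. AGENT [1] and $\alpha$-SVRG [6] reweight the correction. The nonconvex guarantees in this line of work need sample gradients to vary continuously, at least in mean square.

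**Adversarial and Nonsmooth Training:** Adversarial training [7] has a smooth objective when the inner problem is strongly concave and the loss is jointly smooth [8]. In general it is weakly convex, and it is analyzed with a maximization oracle [9]. The benchmark for stochastic weakly convex problems is the $O(L\Delta\sigma^2\varepsilon^{-4})$ bound of Davis and Drusvyatskiy [10]; see also [11]. The optimal dimension-free rate for Goldstein stationarity [12] gives the same exponent here, and Kornowski [13] proves lower bounds for that notion in high dimension. Cutting planes help in low dimension when the oracle is deterministic [14]. For the stochastic problem, we know of no earlier bound $\mathrm{poly}(d)\,\varepsilon^{-4+c}$ with an absolute constant $c>0$.

**Techniques:** Our outer loop is an inexact proximal point method, as in [11], and the nesting of snapshots comes from [4]. Clouds are a relative-error form of accuracy certificates [15]. The inner solver uses continuous exponential weights [16], with a surrogate loss in the spirit of [17]. Lemma 1 builds on PAC-Bayesian margin bounds [18] and martingale bounds [19]. The lower bound borrows hidden directions and soft projections from [20, 5].

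## 3 Preliminaries: Adversarial Training and Weak Convexity

We minimize $F(x)=\mathbb E_z f(x;z)$ over $x\in\mathbb R^d$, starting at $0$. A function is *$L$-weakly convex* if adding $\frac L2\|x\|^2$ makes it convex. In adversarial training,
$$f(x;z)=\sup_{a\in\mathcal A}\ l(x;z,a),\tag{2}$$
where $a$ is a perturbation of the example $z$. If $l$ is $L$-smooth in $x$ and has $\sigma$-bounded gradients, as in [1], then $f(\cdot;z)$ is $L$-weakly convex and $\sigma$-Lipschitz. No condition on the dependence on $a$ is needed.

Following [10], we measure stationarity with the Moreau envelope
$$M(c)=\min_x\ \{F(x)+L\|x-c\|^2\}.$$
If $p$ is the minimizer, then $\nabla M(c)=2L(c-p)\in\partial F(p)$. We call $c$ *$\varepsilon$-stationary* if $\|\nabla M(c)\|\le\varepsilon$.

Samples $z_1,z_2,\dots$ are i.i.d. and are seen only through an oracle. A call specifies a point $x$ and a sample index, and returns the value $f(x;z)$ and a subgradient $g(x;z)$. For (2), a call is one attack followed by one backward pass.

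Throughout, $C$ denotes a large absolute constant that may change from line to line. We write $u^\pm=\max\{\pm u,0\}$.

## 4 Method

Rescale $x$ by $9L/\varepsilon$ and $f$ by $81L/\varepsilon^2$, so that $L=1$ and $\varepsilon=9$. Put $h(x;z)=g(x;z)+x$, a subgradient of the convex function $f(x;z)+\frac12\|x\|^2$. Round $t$ has a center $c_t$ and approximately minimizes
$$P_t(x)=F(x)+\|x-c_t\|^2 .$$

### 4.1 Clouds as Snapshots

The cloud $\lambda_t$ is the uniform distribution on the inner iterates of round $t$. Let $\bar x_t$ be its mean. Let $\hat s_t$ be an estimate of $s_t=\mathbb E_{y\sim\lambda_t,z}\,h(y;z)$. At the inner iterate $x_k$ of round $t+1$, we draw a fresh sample $z_k$ and a fresh snapshot $y_k\sim\lambda_t$, and form
$$a_k=h(x_k;z_k)-h(y_k;z_k)+\hat s_t+x_k-2c_{t+1}.\tag{3}$$
The sample is evaluated, and hence attacked, at both points.

The inner iterates lie in the ball $K_{t+1}$ of radius $6$ around $\bar x_t$. With $\ell_k(x)=\langle a_k,x-x_k\rangle$, the iterate $x_k$ is the mean of the density
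$$\pi_k(x)\propto \mathbf 1_{K_{t+1}}(x)\exp\Big(-\frac d2\|x-\bar x_t\|^2-\eta\sum_{i<k}\big(\ell_i(x)+\delta\,\ell_i^+(x)\big)\Big).\tag{4}$$
This density is explicit, so computing its mean needs no oracle calls.

### 4.2 Refreshing the Snapshot Gradient

Let $m=2^J$ be the largest power of two not exceeding $\sigma^{1/2}d^{-1/4}$. If $m$ divides $t$, then $\hat s_t$ is an average of $b$ independent copies of $h(y;z)$ with $y\sim\lambda_t$. Otherwise, let $2^j$ be the largest power of two dividing $t$, and set
$$\hat s_t=\hat s_{t-2^j}+\frac1{b_j}\sum_{i=1}^{b_j}\big(h(y_i;z_i)-h(y_i';z_i)\big),\qquad y_i\sim\lambda_t,\quad y_i'\sim\lambda_{t-2^j},\tag{5}$$
with all draws fresh and independent.

> **Algorithm 1: Cloud Gradient Correction**
>
> Set $c_0=0$ and compute $\lambda_0$ by SGD (Lemma 5). For $t=0,\dots,T=\lfloor\Delta/2\rfloor$:
> 1. If $\|\bar x_t-c_t\|\le3$, return $c_t$.
> 2. Set $c_{t+1}=c_t+(\bar x_t-c_t)/\|\bar x_t-c_t\|$.
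> 3. Compute $\hat s_t$ as in Section 4.2.
> 4. Run (3)–(4) for $n$ steps, and let $\lambda_{t+1}$ be uniform on $x_1,\dots,x_n$.

The parameters are given in Appendix A.1.

### 4.3 Connection to Other Optimizers

If $\lambda_t$ is a point mass, (3) is the SVRG estimator for $P_t$. AGENT changes the weight of the old gradient, while we change where it is evaluated. The location matters even for $f(x)=\sigma x^+$. A snapshot just to the right of $0$ is almost optimal, yet subtracting its tangent leaves $\sigma x^-$, which is large at other optimal points. The regret bound of the inner solver prevents a cloud from putting much mass on such snapshots.

## 5 Theoretical Justification

We state the results in the original units.

**Assumption 1.** (Weak convexity) Every $f(\cdot;z)$ is $L$-weakly convex, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** ($\sigma$-bounded) Every $f(\cdot;z)$ is $\sigma$-Lipschitz, and $\|g(x;z)\|\le\sigma$.

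**Assumption 3.** (Accurate oracle) The map $g$ is measurable, and for all $x,y,z$,
$$f(y;z)\ge f(x;z)+\langle g(x;z),y-x\rangle-\frac L2\|y-x\|^2-\frac{\varepsilon^2}{324L}.$$

Exact subgradients satisfy Assumption 3. In (2), so does the gradient at any attack whose loss is within $\varepsilon^2/(324L)$ of the supremum.

**Theorem 1.** *Let Assumptions 1–3 hold, let $d\le\sigma^2/\varepsilon^2$, and put $\Lambda=\log(2+\sigma/\varepsilon+L\Delta/\varepsilon^2)$. With probability at least $2/3$, Algorithm 1 returns an $\varepsilon$-stationary point. It evaluates each sample at most twice, uses no function values, and makes at most*
$$C\Lambda^3\left(\frac{\sigma^2}{\varepsilon^2}+\frac{L\Delta\,\sigma^{3/2}\,d^{1/4}}{\varepsilon^{7/2}}\right)$$
*oracle calls.*

**Theorem 2.** *Let $d\ge C\log^2(\sigma/\varepsilon)$ and $C\varepsilon^{3/2}\sigma^{1/2}\le L\Delta\le\sigma^2$. Consider a randomized algorithm that may reuse samples arbitrarily and makes at most*
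$$\frac1C\cdot\frac{L\Delta}{\varepsilon^2}\,\min\left\{\frac{\sigma^2}{\varepsilon^2},\ \Big(\frac{d}{\log(\sigma/\varepsilon)}\Big)^{1/4}\Big(\frac\sigma\varepsilon\Big)^{3/2}\right\}$$
*oracle calls. There is an instance satisfying Assumptions 1–3 on which its output is $\varepsilon$-stationary with probability at most $1/10$. The instance has the form (2), with an $L$-smooth loss $l$, $\sigma$-bounded gradients and exact attacks.*

The proofs are in Appendices A and B.

**Remark 1.** (Comparison with SGD) With exact subgradients, $N$ steps of SGD give a point with $\mathbb E\|\nabla M\|^2\le C\sigma\sqrt{L\Delta/N}$ [10]. Together with Theorems 1 and 2, this proves (1). In the range of Theorem 2, and up to logarithms, SGD is optimal exactly when $d\gtrsim\sigma^2/\varepsilon^2$.

**Remark 2.** (Comparison with Smooth Training) Take $L=\Delta=\sigma=1$ and $d=\lceil C\log^2(1/\varepsilon)\rceil$. Theorem 2 then excludes every bound $\mathrm{poly}(d)\,\varepsilon^{-7/2+c}$ with $c>0$. Without the supremum in (2), the same assumptions on $l$ allow $O(\varepsilon^{-3})$ calls [3].

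**Remark 3.** (Effect of Sparsity) For a model with a fixed mask, $d$ is the number of active weights. At fixed $L,\Delta,\sigma$ in the range of Theorem 2, and below the threshold $\sigma^2/\varepsilon^2$, the optimal cost scales as the fourth root of this number, up to logarithms.

## 6 Discussion and Conclusion

Gradient correction does not need the old and new gradients to be close in norm. Weak convexity alone gives an improvement over the SGD rate below the dimension threshold $\sigma^2/\varepsilon^2$, and Theorem 2 identifies its size.

The results have three main limitations. Practical attacks need not satisfy Assumption 3. The means in (4) are expensive to compute, and we claim no gain in running time. Masks that change during training are not covered.

## References

[1] B. Lei, D. Xu, R. Zhang, S. He, B. Mallick. Balance is essence: Accelerating sparse training via adaptive gradient correction. arXiv:2301.03573.

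[2] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.

[3] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.

[4] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. arXiv:1806.07811.

[5] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.

[6] Y. Yin, Z. Xu, Z. Li, T. Darrell, Z. Liu. A coefficient makes SVRG effective. arXiv:2311.05589.

[7] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR 2018.

[8] A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. ICLR 2018.

[9] C. Jin, P. Netrapalli, M. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? ICML 2020.

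[10] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[11] D. Davis, B. Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. SIAM J. Optim., 2019.

[12] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML 2023.

[13] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

[14] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. NeurIPS 2022.

[15] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.

[16] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

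[17] T. van Erven, W. Koolen. MetaGrad: Multiple learning rates in online learning. NeurIPS 2016.

[18] J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. NeurIPS 2002.

[19] Y. Seldin, F. Laviolette, N. Cesa-Bianchi, J. Shawe-Taylor, P. Auer. PAC-Bayesian inequalities for martingales. IEEE Trans. Inf. Theory, 2012.

[20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[21] S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.

## Appendix A: Proof of the Convergence Rate

### A.1 Parameters and Notation

We use the units of Section 4. Thus $L=1$, $\varepsilon=9\le\sigma$, $d\le\sigma^2$, and the tolerance in Assumption 3 is $1/4$. Set $\delta=1/240$, $\beta=1/(20(T+1))$, and
$$G=C\sigma\Lambda,\quad n=\lceil C'\sigma\sqrt d\,\Lambda^3\rceil,\quad b_j=4^jn,\quad b=\lceil C'\sigma^2\Lambda\rceil,\quad \eta=\frac{\delta\sqrt d}{16G\sqrt{\log n}},$$
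where the absolute constant $C'$ is chosen last. The quantities $J$, $\log b_j$, $\log n$ and $\log(1/\beta)$ are all $O(\Lambda+\log C')$.

The function $P_t$ is $1$-strongly convex. Its minimizer $p_t$ satisfies $\|p_t-c_t\|\le\sigma/2$ and $\|p_{t+1}-p_t\|\le2$. Define
$$\Gamma_t(x)=1+P_t(x)-P_t(p_t)\ \ge\ 1+\tfrac12\|x-p_t\|^2 .$$
With $\psi(x;z)=f(x;z)+\frac12\|x\|^2$, let
$$B(x;y,z)=\psi(x;z)-\psi(y;z)-\langle h(y;z),x-y\rangle+\tfrac14,\qquad B_t(x)=\mathbb E_{y\sim\lambda_t,z}B(x;y,z).$$
Assumption 3 says that $B\ge0$. Expanding the definition gives
$$\langle h(y;z)-h(y';z),x-x'\rangle=B(x;y',z)-B(x;y,z)-B(x';y',z)+B(x';y,z).\tag{6}$$

### A.2 Analysis Framework

Call round $t$ *good* if $K_t$ contains the ball of radius $2$ around $p_t$, and
$$\mathbb E_{y\sim\lambda_t}\Gamma_t(y)\le2,\qquad B_t(x)\le2\Gamma_t(x)\quad\text{for all }x\in\mathbb R^d.\tag{7}$$
The first inequality gives $\|\bar x_t-p_t\|\le\sqrt2$. By (6), the second controls the first absolute moment of gradient differences along directions that join near-optimal points.

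- Lemmas 1 and 2 are concentration and regret bounds that need only such first moments.
- Lemmas 3 and 4 compare rounds and turn a regret bound into (7).
- Lemmas 5–7 show by induction that all rounds are good.

### A.3 Lemmas

**Lemma 1.** *Let $\ell_1,\dots,\ell_N$, with $N\ge2$, be an adapted sequence of random affine functions with $|\ell_k|\le D$ on a fixed ball $K\subset\mathbb R^d$. Let $\mathbb E_k$ denote expectation given the past, and let $\alpha,\beta\in(0,1)$. With probability at least $1-\beta$, for all $x\in K$ and both signs,*
$$\Big|\sum_k\big(\ell_k^\pm(x)-\mathbb E_k\ell_k^\pm(x)\big)\Big|\le\alpha\sum_k\mathbb E_k\ell_k^\pm(x)+\frac{CD}{\alpha}\Big(\sqrt{d\log N}+\log\frac4\beta\Big).$$

*Proof.* We may assume that $K$ is the unit ball and $D=1$. The slope of $\ell_k$ then has norm $\rho_k\le1$. It suffices to treat $\ell_k^+$ with failure probability $\beta/2$.

Let $\kappa=(8\log4N)^{-1/2}$ and let $Z$ be standard normal. The event $E_k=\{|\kappa\rho_kZ|\le\frac12\}$ has probability at least $1-\frac1{2N}$. Hence
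$$\omega_k=\mathbb E_Z\big[(1-\kappa\rho_kZ)^{-1}\mathbf 1_{E_k}\big]\ge\tfrac13 .$$
For $\theta\in(0,2)$, put $X_k(w,\theta)=\mathbf 1\{\ell_k(w)>\theta\}/\omega_k\in[0,3]$ and $Q_{x,\theta}=\mathcal N(x,\kappa^2\theta^2I)$. Define
$$Y_k(x)=\int_0^2\mathbb E_{w\sim Q_{x,\theta}}X_k(w,\theta)\,d\theta=\frac1{\omega_k}\mathbb E_Z\int_0^2\mathbf 1\{\theta(1-\kappa\rho_kZ)<\ell_k(x)\}\,d\theta .$$
On $E_k$, the last integral equals $\ell_k^+(x)/(1-\kappa\rho_kZ)$. Therefore $0\le Y_k-\ell_k^+\le3/N$ on $K$.

Fix a sign and let $S(w,\theta)=\sum_k[\pm(X_k-\mathbb E_kX_k)-\alpha\mathbb E_kX_k]$. Since $e^u\le1+u+u^2$ for $|u|\le1$ and $X_k^2\le3X_k$, we have $\mathbb E e^{\alpha S/3}\le1$.

Take the prior $\Pi$ under which $\theta$ is uniform on $(0,2)$ and $w\sim\Pi_\theta=\mathcal N(0,(\kappa^2\theta^2+1/d)I)$. By Markov's inequality, $\mathbb E_\Pi e^{\alpha S/3}\le4/\beta$ with probability at least $1-\beta/4$. For $\|x\|\le1$,
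$$\int_0^2\mathrm{KL}(Q_{x,\theta}\|\Pi_\theta)\,d\theta\le\int_0^\infty\frac d2\log\Big(1+\frac1{d\kappa^2\theta^2}\Big)d\theta=\frac{\pi\sqrt d}{2\kappa}.$$
The Donsker–Varadhan inequality now gives, simultaneously for all $x\in K$,
$$\sum_k\big[\pm(Y_k-\mathbb E_kY_k)-\alpha\mathbb E_kY_k\big](x)\le\frac3\alpha\Big(\frac{\pi\sqrt d}{2\kappa}+2\log\frac4\beta\Big).$$
Replacing $Y_k$ by $\ell_k^+$ costs at most $6$. ∎

**Lemma 2.** *If $\|a_k\|\le G$ for all $k$, the iterates (4) satisfy, for every $x\in K_{t+1}$,*
$$-\sum_k\ell_k(x)\le\delta\sum_k\ell_k^+(x)+\frac{CG\sqrt d\,\log^{3/2}n}{\delta}.$$

*Proof.* Let $\phi_k=\ell_k+\delta\ell_k^+$. This function is convex, so $\pi_k$ is $d$-strongly log-concave. Under such a measure, a $G$-Lipschitz function deviates from its mean by more than $u$ with probability at most $2e^{-du^2/(2G^2)}$ [21].

Under $\pi_k$, the function $\ell_k$ has mean zero, so $\mathbb E\phi_k=\frac\delta2\mathbb E|\ell_k|$. Using $|\phi_k|\le2|\ell_k|$, we get
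$$\mathbb E_{\pi_k}e^{-\eta\phi_k}\le1-\frac{\eta\delta}2\mathbb E|\ell_k|+2\eta^2\,\mathbb E\big[\ell_k^2e^{2\eta|\ell_k|}\big].$$
Split the last term at $|\ell_k|=u:=2G\sqrt{(\log n)/d}$, and note that $\eta u=\delta/8$. The part below $u$ is at most $\frac{\eta\delta}2\mathbb E|\ell_k|$. The part above $u$ is at most $C/n$, by Cauchy–Schwarz, the tail bound, and $\eta G/\sqrt d\le1$. Multiplying over $k$ gives $\mathbb E_{\pi_1}e^{-\eta\sum_k\phi_k}\le e^C$.

The set $x+(K_{t+1}-x)/n$ has $\pi_1$-mass at least $n^{-d}e^{-18d}$. On it, $\sum_k\phi_k\le\sum_k\phi_k(x)+24G$. Thus
$$-\sum_k\phi_k(x)\le24G+\frac{C+18d+d\log n}{\eta},$$
which gives the claim. ∎

**Lemma 3.** *For $r<t$, we have $\Gamma_r\le6(t-r)^2\,\Gamma_t$.*

*Proof.* The function $P_r-P_t$ is affine with slope $v=2(c_t-c_r)$. Hence
$$\Gamma_r(x)-1\le\Gamma_t(x)-1-\tfrac12\|p_r-p_t\|^2+\|v\|\big(\|x-p_t\|+\|p_t-p_r\|\big)\le2(\Gamma_t(x)-1)+\|v\|^2 .$$
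Now use $\|v\|\le2(t-r)$ and $\Gamma_t\ge1$. ∎

For the next lemma, write $P_t'(y)=\mathbb E_zh(y;z)+y-2c_t$, and put
$$A_t(x)=\mathbb E_{y\sim\lambda_t}\langle P_t'(y),y-x\rangle,\qquad\bar\Gamma_t=\mathbb E_{y\sim\lambda_t}\Gamma_t(y).$$

**Lemma 4.** *Suppose that $K_t$ contains the ball of radius $2$ around $p_t$, and that $A_t\le\frac14(\Gamma_t+\bar\Gamma_t)$ on $K_t$. Then round $t$ is good.*

*Proof.* The function $P_t-\mathbb E_z\psi$ is quadratic with Hessian $I$ and gradient $x-2c_t$. Therefore
$$B_t(x)-\tfrac14+\tfrac12\mathbb E_{y\sim\lambda_t}\|x-y\|^2+\bar\Gamma_t=\Gamma_t(x)+A_t(x).\tag{8}$$
At $x=p_t$, this gives $\bar\Gamma_t\le\frac54+A_t(p_t)$. It follows that $A_t(p_t)\ge-\frac14$ and, by the hypothesis, that $\bar\Gamma_t\le2$.

The function $\Gamma_t-A_t$ is convex. On $K_t$ it is at least $\frac34\Gamma_t-\frac12>0$. It is at most $\frac54$ at $p_t$, and at least $\frac74$ on the sphere $\|x-p_t\|=2$. By convexity it is positive outside that sphere as well. So $A_t\le\Gamma_t$ everywhere, and (8) gives $B_t\le2\Gamma_t$. ∎

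**Lemma 5.** *With $O(\sigma^2\Lambda)$ calls, one can compute a ball $K_0$ of radius $6$ and a cloud $\lambda_0$ on it such that round $0$ is good with probability at least $7/8$.*

*Proof.* Run projected SGD for $P_0$ on $\{\|x\|\le\sigma\}$, starting at $0$, with step $\gamma=1/(18\sigma^2)$. The gradients have norm at most $3\sigma$, and $\langle P_0'(x),x-p_0\rangle\ge\|x-p_0\|^2-\frac14$. So $D_k=\mathbb E\|x_k-p_0\|^2$ satisfies $D_{k+1}\le(1-2\gamma)D_k+\gamma$.

After $O(\sigma^2\Lambda)$ steps, $D_k\le1$. The last iterate $o$ is then within $4$ of $p_0$ with probability at least $15/16$. Center $K_0$ at $o$.

Next run $N$ steps of projected SGD on $K_0$ with step $1/(\sigma\sqrt N)$, and let $\lambda_0$ be uniform on the iterates. If $e_k$ is the gradient noise, the regret bound of online gradient descent gives
$$\sup_{K_0}A_0\le\frac{C\sigma}{\sqrt N}+\Big|\frac1N\sum_k\langle e_k,x_k-o\rangle\Big|+6\Big\|\frac1N\sum_ke_k\Big\| .$$
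The right side has expectation $O(\sigma/\sqrt N)$. For $N=\lceil C\sigma^2\rceil$, it is at most $\frac12$ with probability at least $15/16$. Apply Lemma 4. ∎

Suppose that rounds $0,\dots,t$ are good. Every point of $K_r$ with $t+1-m\le r\le t+1$ lies within $C\sigma$ of $c_{t+1}$, because $p_r\in K_r$ for $r\le t$ and $m\le\sigma$. Hence the summands in (5) have norm at most $C\sigma$. Also $\|a_k\|\le C\sigma(J+1)\le G$ in (3).

We say that the batch drawn at time $t$ is *accurate* in the following cases.

- If $m\mid t$, we require $\|\hat s_t-s_t\|\le\delta/12$.
- Otherwise, let $\xi$ be a summand in (5), and let $e$ be the batch mean minus $\mathbb E\xi$. We require
$$|\langle e,w\rangle|\le\frac{\delta}{384J4^j}\,\mathbb E|\langle\xi,w\rangle|+\frac\delta{2J}\qquad\text{for all }\|w\|\le12.\tag{9}$$

Given the past, the batch is accurate with probability at least $1-\beta$. The first case follows from the second moment bound and McDiarmid's inequality. The second is Lemma 1 with $\alpha=\delta/(384J4^j)$ and $N=b_j$. Since (9) is uniform in $w$, it applies to directions chosen later.

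**Lemma 6.** *Suppose that rounds $0,\dots,t$ are good and their batches are accurate. Then, for all $x,x'\in K_{t+1}$,*
$$|\langle\hat s_t-s_t,x-x'\rangle|\le\delta\big(\Gamma_{t+1}(x)+\Gamma_{t+1}(x')\big).$$

*Proof.* Put $\Sigma=\Gamma_{t+1}(x)+\Gamma_{t+1}(x')\ge2$. Unrolling (5) writes $\hat s_t-s_t$ as the error of one full refresh plus at most one batch error for each $j<J$. The full refresh contributes at most $\delta\le\delta\Sigma/2$.

A batch of level $j$ uses two clouds $\lambda_r$, each with $t+1-r\le2^{j+1}$. By (7) and Lemma 3, both satisfy $B_r\le48\cdot4^j\,\Gamma_{t+1}$. Since $B\ge0$, identity (6) gives
$$\mathbb E|\langle\xi,x-x'\rangle|\le96\cdot4^j\,\Sigma .$$
By (9), this batch contributes at most $\delta\Sigma/(2J)$. Sum over $j$. ∎

**Lemma 7.** *Under the hypotheses of Lemma 6, round $t+1$ is good with conditional probability at least $1-\beta$.*

*Proof.* Since $\|\bar x_t-p_{t+1}\|\le\sqrt2+2<4$, the ball $K_{t+1}$ contains the ball of radius $2$ around $p_{t+1}$. Write $\Gamma=\Gamma_{t+1}$, $\bar\Gamma=\bar\Gamma_{t+1}$ and $e=\hat s_t-s_t$. For $x\in K_{t+1}$,
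$$\ell_k(x)=\langle h(x_k;z_k)-h(y_k;z_k),x-x_k\rangle+\langle s_t+x_k-2c_{t+1},x-x_k\rangle+\langle e,x-x_k\rangle .$$
By (6), the first term is at most $B(x;y_k,z_k)+\frac14$. The function $\Gamma-B_t$ is a convex quadratic with gradient $s_t+x-2c_{t+1}$, so the second term is at most $\Gamma(x)+B_t(x_k)$. Lemma 6 bounds the third. Since $B_t\le12\Gamma$,
$$\mathbb E_k\ell_k^+(x)\le14\big(\Gamma(x)+\Gamma(x_k)\big).\tag{10}$$

Let $\hat U^\pm=\frac1n\sum_k\ell_k^\pm(x)$ and $U^\pm=\frac1n\sum_k\mathbb E_k\ell_k^\pm(x)$. By Lemmas 1 and 2 and the choice of $n$, with probability at least $1-\beta$ the following hold for all $x\in K_{t+1}$:
$$\hat U^-\le(1+\delta)\hat U^++\delta,\qquad\hat U^+\le(1+\delta)U^++\delta,\qquad\hat U^-\ge(1-\delta)U^--\delta .$$
Together they give $U^--U^+\le4\delta U^++5\delta$.

Since $\mathbb E_ka_k=P_{t+1}'(x_k)+e$, we have
$$A_{t+1}(x)=U^--U^++\frac1n\sum_k\langle e,x-x_k\rangle .$$
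By (10) and Lemma 6,
$$A_{t+1}(x)\le57\delta\,(\Gamma(x)+\bar\Gamma)+5\delta\le60\delta\,(\Gamma(x)+\bar\Gamma)=\tfrac14(\Gamma(x)+\bar\Gamma).$$
Apply Lemma 4. ∎

### A.4 Proof of Theorem 1

With probability at least $7/8-2(T+1)\beta>2/3$, all executed rounds are good. We work on this event.

If round $t$ returns, then $\|\nabla M(c_t)\|=2\|c_t-p_t\|\le2(3+\sqrt2)<9$. If it does not return, then
$$M(c_{t+1})\le F(p_t)+\|p_t-c_{t+1}\|^2\le M(c_t)-2(3-\sqrt2)+1<M(c_t)-2 .$$
Since $M(0)-\inf M\le\Delta$, some round $t\le T$ returns.

The inner loops use at most $2n(T+1)$ calls. Level $j$ of (5) is used at most $T/2^j$ times, so all levels together use at most $2nmT$ calls. The full refreshes use at most $(1+T/m)b$. Including initialization, the total is at most
$$C\Lambda^3\Big(\sigma^2+T\Big(m\sigma\sqrt d+\frac{\sigma^2}m\Big)\Big)\le C\Lambda^3\big(\sigma^2+\Delta\,d^{1/4}\sigma^{3/2}\big).$$
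Undoing the scaling proves the theorem. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Analysis Framework

The hard objective has a narrow valley that repeatedly opens into a *cell*. To leave a cell, the algorithm must estimate a hidden vector under noise of size $s$, which takes about $s^2$ calls. Weak convexity allows this noise to be replaced entirely while the valley is closed. Reopening the valley takes a distance of about $\sqrt S$, where $S\approx s/\sqrt d$, and the objective falls by about the same amount. A recursive arrangement places many cells in few coordinates.

The notation of this appendix is independent of Appendix A.

### B.2 Construction

Let $s$ be large, let $n\le s^2$ be a power of two, and let $d\ge C\log^2s$. Set
$$d_0=\lceil d/2\rceil,\quad d_1=\lceil100\log s\rceil,\quad S=\max\big\{S_0,\ 9+6s\sqrt{(\log s)/d_0}\big\},\quad r_h=2^{h/4},\quad A=65.$$
The absolute constants $K$ and $S_0>1$ are fixed in Lemma 10. For large $s$ and $C$, we have $S\le s$.

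Let $h_0$ be the least integer with $r_{h_0}^2\ge S$, and put $H=h_0+2\log_2n=O(\log s)$. The variable is $x=(w_0,\dots,w_H)$, with $w_0\in\mathbb R^{d_0}$ and $w_h\in\mathbb R^{d_1}$ for $h\ge1$. This uses at most $d$ coordinates. The remaining ones are ignored.

**The tree.** Let $\mathcal T_0$ be a single *password leaf*, of level $0$. For $h\ge1$, the tree $\mathcal T_h$ has a root of level $h$ and left subtree $\mathcal T_{h-1}$. If $h-h_0$ is positive and odd, the level is *branching*, and the right subtree is another copy of $\mathcal T_{h-1}$. Otherwise the right subtree is a single *exit leaf*.

We use $\mathcal T_H$. Its $n$ copies of $\mathcal T_{h_0}$ are the cells, numbered from left to right. Each cell contains one password leaf.

Every leaf except the last has a *successor*: its lowest ancestor that has it in the left subtree. The successor of a password leaf has level $1$. No two consecutive levels branch, so the last leaf below a vertex of level $h$ has its successor, if any, at level at most $h+2$.

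**The secrets.** Call the internal vertices and password leaves *keyed*, and order them by in-order traversal. The root comes last. Put $\kappa(w)=\sqrt{1+\|w\|^2}$ and $\varrho(w)=w/\kappa(w)$. Give each keyed vertex $\nu$, of level $h$, an independent uniform sign vector $u_\nu$ scaled to unit norm, and set
$$y_\nu=\langle u_\nu,\varrho(w_h/r_h)\rangle .$$
Write $v_i$ for the secret of the password leaf in cell $i$.

**The reward.** Fix smooth nondecreasing functions $\tau,\gamma:\mathbb R\to[0,1]$ as follows. The function $\tau$ is $0$ on $(-\infty,0.6]$ and $1$ on $[0.8,\infty)$. The function $\gamma$ is $0$ on $(-\infty,\frac12]$ and has $\gamma'\ge1$ on $[0.6,0.8]$.

The last leaf has reward $0$. A leaf $\nu$ whose successor $\mu$ has level $h$ has reward
$$\Phi_\nu=Ar_h(1+y_\mu)\quad\text{(exit leaf)},\qquad\Phi_\nu=Ar_h\,\tau(y_\nu)(1+y_\mu)\quad\text{(password leaf)}.$$
An internal vertex $\nu$ of level $h$ has reward
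$$\Phi_\nu=(1-\tau(y_\nu))\,\Phi_{\rm left}+\tau(y_\nu)\,(W_{h-1}+\Phi_{\rm right})+Ar_h\gamma(y_\nu).$$
Here $W_0=4A$. At branching levels $W_h=2W_{h-1}+4Ar_h$, and at other levels $W_h=W_{h-1}+4Ar_h$. By induction, $0\le\Phi_\nu\le W_h$. Let $\Phi$ be the reward of the root.

The *weight* $\alpha_\nu$ is a product over the strict ancestors $\mu$ of $\nu$. The factor is $\tau(y_\mu)$ if $\nu$ lies in the right subtree of $\mu$, and $1-\tau(y_\mu)$ otherwise. The weights at any one level sum to at most $1$.

For cell $i$ with root $\nu$, put $\beta_i=\tau(\alpha_\nu)$. The functions $\beta_i$ have disjoint closed supports.

**The loss.** A sample is $z=(m_1,\dots,m_n)$. Given the secrets, all its coordinates are independent, with $m_i\in\{\pm s/\sqrt{d_0}\}^{d_0}$ and $\mathbb Em_i=9v_i$. Define
$$U(x)=10(\kappa(w_0)-1)+\sum_{h\ge1}r_h\big(\kappa(w_h/r_h)-1\big)-\Phi(x),$$
$$f(x;z)=U(x)-KS\sum_i\beta_i+\max\Big\{2S\|w_0\|,\ \max_i\big(KS\beta_i-\langle m_i,w_0\rangle\big)\Big\}.\tag{11}$$
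Call $2S\|w_0\|$ piece $0$ of the maximum, and number the other pieces by their cells. The oracle differentiates the active piece of least index, using the subgradient $0$ for $\|w_0\|$ at $w_0=0$.

By Hoeffding's inequality, for fixed $w$ and fixed secrets,
$$\mathbb P\big(|\langle m_i,w\rangle|>S\|w\|\big)\le2s^{-18}.\tag{12}$$

### B.3 Lemmas

**Lemma 8.** *The loss (11) has the form (2), with an $L_0$-smooth $l$ whose gradients have norm at most $Cs$. Here $L_0\ge1$ is an absolute constant. Moreover, $F(0)-\inf F\le Cn\sqrt S$.*

*Proof.* Summing geometric series gives $W_h\le Cr_h$ for $h\le h_0$, and $W_h\le Cr_{h_0}2^{(h-h_0)/2}$ for $h\ge h_0$. Thus
$$r_h\le W_h\le Cr_h^2,\qquad W_h\le C\sqrt n\,r_h,\qquad W_H\le Cn\sqrt S .$$
The variable $w_h$ enters $\Phi$ only through the rewards of the keyed vertices of level $h$, so
$$\nabla_h\Phi=\sum_{\nu\text{ of level }h}\alpha_\nu\,\frac{\partial\Phi_\nu}{\partial y_\nu}\,\nabla_hy_\nu .\tag{13}$$
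For internal $\nu$,
$$\frac{\partial\Phi_\nu}{\partial y_\nu}=\tau'(y_\nu)\big(W_{h-1}+\Phi_{\rm right}-\Phi_{\rm left}\big)+(1-\tau(y_\nu))\frac{\partial\Phi_{\rm left}}{\partial y_\nu}+Ar_h\gamma'(y_\nu).\tag{14}$$
The function $\Phi_{\rm left}$ is affine in $y_\nu$ with slope in $[0,Ar_h]$. All three terms of (14) are nonnegative.

The reward $\Phi_\nu$ depends on at most one higher vertex $\mu$, whose level is at most $h+2$. So $\partial\Phi_\nu/\partial y_\nu$ and its derivatives in $y_\nu$ and $y_\mu$ are $O(W_h)$. This also holds at level $0$. For $h'>h$, grouping by the ancestor of level $h'$ gives $\sum_{\nu\text{ of level }h}\|\nabla_{h'}\alpha_\nu\|\le C/r_{h'}$. Therefore, for $h'\ge h$,
$$\|\nabla_h\Phi\|\le\frac{CW_h}{r_h},\qquad\|\nabla_{h'}\nabla_h\Phi\|\le\frac{CW_h}{r_hr_{h'}}\le C2^{-(h'-h)/4}.$$
The block row sums are bounded, so $\|\nabla^2U\|\le C$. Summing the squared gradient bounds gives $\|\nabla U\|\le C\sqrt{H+n}\le Cs$.

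The weight of a cell is a product of $[0,1]$-valued functions of distinct variables $w_h/r_h$ with $h>h_0$. Since $\sum_{h>h_0}r_h^{-2}\le C/S$, we get $\|\nabla\beta_i\|\le C/\sqrt S$ and $\|\nabla^2\beta_i\|\le C/S$. By disjointness, the same bounds hold for $\sum_i\beta_i$. Writing $\|w_0\|=\max_{\|e\|\le1}\langle e,w_0\rangle$ now gives the form (2).

Finally, $F(0)=0$. Keeping only the cell with the largest $\beta_i$ in (11) gives $F\ge U-9\|w_0\|\ge-W_H-10$. ∎

**Lemma 9.** *If $\|u\|=1$, $c\ge64$ and $\|\varrho(w)-c\,D\varrho(w)u\|\le\frac12$, then $\langle u,\varrho(w)\rangle>0.9$.*

*Proof.* Let $y=\langle u,\varrho(w)\rangle$. We have $D\varrho=(I-\varrho\varrho^\top)/\kappa$, so the component along $u$ gives $|y-c(1-y^2)/\kappa|\le\frac12$. This excludes $y<-0.9$.

If $|y|\le0.9$, the same inequality gives $\kappa\ge c/8\ge8$. The component along $w$ is then at least $\|\varrho(w)\|-c/\kappa^3\ge0.99-\frac18>\frac12$, a contradiction. ∎

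**Lemma 10.** *For suitable absolute constants $K$ and $S_0$, the following holds. If some $g\in\partial F(x)$ has $\|g\|\le\frac12$, then $y_{\rm root}(x)>0.8$.*

*Proof.* The sample space is finite. By the sum and maximum rules, $g$ is an expected convex combination of subgradients of the active pieces. Denote the random coefficients by $\theta_0,\dots,\theta_n$.

*Step 1: the cell terms are small.* If all $\beta_i$ vanish at $x$, so do their gradients. Otherwise, let $i$ be the unique cell with $\beta_i>0$, and put $q=1-\mathbb E\theta_i$. The cell terms contribute $-KSq\nabla\beta_i$ to the blocks $h\ge1$ of $g$. We claim that
$$Sq\le C_1,\qquad\|w_0\|\le R,\tag{15}$$
for positive absolute constants $C_1,R$ that do not depend on $K$ or $S_0$.

If $w_0=0$, only piece $i$ is active, so $q=0$. Otherwise, let $e=w_0/\|w_0\|$. Let $\mathcal G$ be the event that $|\langle m_j,e\rangle|\le S$ for all $j$. By (12), it has probability at least $1-s^{-15}$.

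At $x$, every piece other than $i$ is positively homogeneous in $w_0$. If such a piece is active, its slope along $e$ therefore exceeds that of piece $i$. On $\mathcal G$ it must be piece $0$, and the excess is at least $S$. Using (13) at level $0$, we obtain
$$\tfrac12\ge\langle g_0,e\rangle\ge10\|\varrho(w_0)\|-\frac{C}{\kappa(w_0)^3}-9+S(q-s^{-15}).$$
Since $S\le s$, this proves (15). Fix $K=4R$. Then fix $S_0$ so large that $KC_1\|\tau'\|_\infty^2\le\sqrt{S_0}$.

*Step 2: descent through the tree.* Let $\nu$ be an internal vertex of level $h$ with $\alpha_\nu=1$. All other keyed vertices of that level have weight zero. If $h>h_0$, any cell with $\beta_i>0$ lies below $\nu$. If $h\le h_0$, the $\beta_i$ do not depend on $w_h$. By (13) and Step 1,
$$g_h=\varrho(w_h/r_h)-c\,D\varrho(w_h/r_h)u_\nu,\qquad c\ge\frac1{r_h}\frac{\partial\Phi_\nu}{\partial y_\nu}-1 .$$
Lemma 9 then shows that
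$$\partial\Phi_\nu/\partial y_\nu\ge Ar_h\quad\Longrightarrow\quad y_\nu>0.9.\tag{16}$$
By (14) and (16), $y_\nu\notin[0.6,0.8]$. Hence one child of $\nu$ has weight $1$. Starting at the root, we reach a leaf of weight $1$.

*Step 3: this is the last leaf.* Suppose it is not, and let $\mu$ be its successor. Then $\alpha_\mu=1$ and $y_\mu<0.6$. If the leaf is an exit leaf, the middle term of (14) for $\mu$ equals $Ar_h$, where $h$ is the level of $\mu$. This contradicts (16).

If it is the password leaf $\nu$ of cell $i$, then $\beta_i=1$. Since $K>3\|w_0\|$, piece $i$ is the only active piece with probability at least $1-s^{-15}$. Thus
$$g_0=10\varrho(w_0)-c'D\varrho(w_0)v_i-9v_i+O(s^{-14}),\qquad c'\ge0 .$$
The component along $v_i$ gives $y_\nu\ge0.8$, so $\tau(y_\nu)=1$. The middle term of (14) for $\mu$ is then $Ar_1$, which again contradicts (16).

The last leaf is the right child of the root, so $y_{\rm root}>0.8$. ∎

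**Lemma 11.** *Let $N=\lfloor s^2/1296\rfloor$. For any algorithm that makes at most $nN$ calls, the output has $y_{\rm root}\le\frac12$ with probability at least $9/10$. The probability includes the choice of secrets.*

*Proof.* Divide the calls into $n$ consecutive stages of length $N$. Run the algorithm with the following truncated oracle. In stage $i$, replace $\tau(y_\nu)$ and $\gamma(y_\nu)$ by $0$ for the password leaf of cell $i$ and for all later keyed vertices. Also delete the pieces $j>i$ from (11).

The leaf whose successor is $\mu$ enters $\Phi$ with a factor $\tau(y_\nu)$, where $\nu$ is the keyed vertex just before $\mu$. Similarly, the weight of cell $j\ge2$ contains the factor $\tau(y_\nu)$ of the keyed vertex just before its password leaf. So the truncated $\beta_j$ vanish for $j>i$. A response in stage $i$ depends only on the secrets before $v_i$ and on $m_1,\dots,m_i$ for the queried sample.

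Call a query in stage $i$ *lucky* if either of the following holds:

- $y_\nu>\frac12$ for some truncated vertex $\nu$;
- $|\langle m_j,w_0\rangle|>S\|w_0\|$ for some $j>i$ in the queried sample.

At a query that is not lucky, the truncated factors vanish together with their derivatives, and the true oracle selects no deleted piece. The two oracles therefore agree until the first lucky query.

Fix a query in stage $i$ of the truncated run. It is independent of all secrets after $v_i$ and of all $m_j$ with $j>i$. By Hoeffding's inequality, each later secret has $y_\nu>\frac12$ with probability at most $e^{-d_1/8}\le s^{-12}$. The second type of luck is bounded by (12).

It remains to treat $v_i$. The query depends on $v_i$ only through at most $N$ conditionally independent copies of $m_i$, since repeating a sample gives no new copy. If these copies had unbiased signs, the event $\langle v_i,\varrho(w_0)\rangle>\frac12$ would have probability at most $e^{-d_0/8}$. The likelihood ratio of the true copies has second moment
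$$(1+81/s^2)^{d_0N}\le e^{d_0/16}.$$
By Cauchy–Schwarz, the true probability is at most $e^{-d_0/32}\le s^{-12}$.

There are at most $s^4$ queries and $s^3$ secrets, so a lucky query occurs with probability $O(s^{-5})$. The output of the truncated run is independent of $u_{\rm root}$. It therefore has $y_{\rm root}>\frac12$ with probability at most $s^{-12}$. ∎

### B.4 Proof of Theorem 2

Consider the Moreau envelope with $L=L_0$. Suppose a point is $\frac12$-stationary. Its proximal point is within distance $\frac14$ and has a subgradient of norm at most $\frac12$. Since $y_{\rm root}$ is $1$-Lipschitz, Lemma 10 gives $y_{\rm root}>\frac12$ at the original point.

By Lemma 11, an algorithm with at most $nN$ calls finds such a point with probability at most $1/10$. The same bound then holds for some fixed choice of secrets.

Now replace $f(x;z)$ by
$$\frac{4\varepsilon^2L_0}{L}\,f\Big(\frac{Lx}{2\varepsilon L_0};z\Big).$$
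This changes the smoothness constant to $L$ and the threshold $\frac12$ to $\varepsilon$. Take $s=c_1\sigma/\varepsilon$, and let $n$ be the largest power of two not exceeding $c_2L\Delta/(\varepsilon^2\sqrt S)$. For small absolute constants $c_1$ and $c_2\le c_1^2$, Lemma 8 gives Assumptions 1–3.

The hypotheses of the theorem ensure that $s$ is large and that $1\le n\le s^2$; here we use $S\le s$. Finally,
$$nN\ge\frac{L\Delta}{C\varepsilon^2}\cdot\frac{s^2}{\sqrt S}\ge\frac{L\Delta}{C\varepsilon^2}\,\min\Big\{s^2,\ \Big(\frac d{\log s}\Big)^{1/4}s^{3/2}\Big\},$$
which is the stated bound. ∎
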